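# Pure Differential Privacy for Aggregate Measurement via Oblivious Shuffling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anderson et al. compute a private histogram of $C$ secret-shared $\ell$-bit reports with three servers that add dummy reports, shuffle, and open. Their privacy guarantee needs $\delta>0$. We achieve $\delta=0$ against one malicious, computationally unbounded server, without changing the client messages.

Let $B=2^\ell$ and $\epsilon\le1$, and fix any constant number $\lambda$ of layers. Our protocol adds $O(B^{1+1/\lambda}\log(CB/\epsilon)/\epsilon)$ dummies. When the servers are honest, its expected error per bucket is $O(1/\epsilon)$ outside an event of probability $1/C$. For constant $\epsilon$ and $B\le C^{1-\Omega(1)}$, it takes a constant number of rounds and $O(C)$ operations on records. We prove that the exponent $1+1/\lambda$ is optimal among layered protocols that only delete, copy, insert and shuffle records. For reports of length $\ell\ge\log^2C$, an extension attains the optimal maximum error $O(\ell/\epsilon)$ with $O(C\log^5C)$ expected bits of server communication.

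## 1 INTRODUCTION

**Aggregation by Shuffling.** In the Bucketization protocol of Anderson, Chase, Dai, Durak, Laine, Sharma and Weng [1], each client splits its report between two servers. The servers pad every bucket with a random number of dummies, shuffle with the help of a third server, and open the result. Uploads are short, the noise is Laplace noise, and the work is linear in the number of records.

**The Privacy Guarantee.** The main privacy theorem of [1], Theorem 2, states $(0,\delta)$-differential privacy. This cannot hold as printed. It would put the outputs on any two datasets within statistical distance $C\delta$, which rules out accuracy when $\delta\ll1/C$. The cancellation in their Equation (6) is at fault. The usual density-ratio bound repairs it and gives $(2\epsilon,\delta)$-privacy for Laplace parameter $\epsilon$. We compare against this repaired statement.

The remaining $\delta$ cannot be removed by a better analysis. Dummies only increase counts, so an opened count of $m$ proves that at most $m$ clients hold that value. We show how to remove $\delta$ by changing the protocol.

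### 1.1 Our Model

The parties are those of [1]: clients, a Reporting Origin, and servers $\mathcal S_1,\mathcal S_2,\mathcal S_3$ joined by private channels. Each client contributes one report. An unbounded adversary controls one server, the Reporting Origin and any set of clients, and may deviate arbitrarily. Its entire view must be differentially private with respect to each honest client. As in [1], accuracy is required only when the servers follow the protocol.

### 1.2 Our Results

#### 1.2.1 Full histograms.

**Theorem 1.** *Let $0<\epsilon\le1$, $0<\beta<1$ and $1\le\lambda\le\ell$. For some*
$$N=C+O\!\left(\lambda^2B^{1+1/\lambda}\,\epsilon^{-1}\log\frac{CB}{\epsilon\beta}\right),$$
*the protocol of Section 4.1 has the following properties.*

1. *The adversary's view is $(\epsilon,0)$-differentially private.*
2. *With honest servers, conditioned on an event of probability at least $1-\beta$, the errors in the $B$ buckets are independent and centered, with expected magnitude $O(\lambda/\epsilon)$. With probability at least $1-2\beta$, all errors are $O(\lambda\log(B/\beta)/\epsilon)$.*
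3. *Each client sends two $\ell$-bit shares. The servers use $O(\lambda)$ rounds, $O(\lambda N)$ record operations and $O(\lambda\ell N)$ bits.*

As in [1], the bit count excludes coins shared by a pair of servers. Sending those coins explicitly adds $O(\lambda N\log N)$ bits.

Suppose that $\epsilon$ is constant, $\beta=1/C$, and $B\le C^{1-\eta}$ for a constant $\eta>0$. Then $\lambda=\min\{\ell,\lceil2/\eta\rceil\}$ gives $N=(1+o(1))C$. In this range we match the asymptotic cost and error of [1], with $\delta=0$. For larger $B$ we can need more dummies than [1].

#### 1.2.2 The number of dummies.

Section 5 defines *layered shuffle protocols*, a class containing both our protocol for full histograms and that of [1]. Within this class, the extra dummies are necessary.

**Theorem 2.** *Let $0<\epsilon\le1$ and let $B$ divide $C$. Suppose a $\lambda$-layer shuffle protocol is $(\epsilon,0)$-differentially private and, on every dataset, has maximum error at most $E$ with probability at least $2/3$. Let $N$ bound $C$ plus the expected number of records it adds. If $\rho=C/(8B(2E+1)^2)\ge6^4$, then*
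$$N\ \ge\ \frac{B^{1/\lambda}}{256}\min\left\{C,\ \frac{B\ln\rho}{\epsilon}\right\}.$$

Take $\lambda$ and $\epsilon$ constant and $B^{1+\Omega(1)}\le C\le B^{O(1)}$. At the accuracy of Theorem 1, the two theorems show that the best $N$ in this class is $\Theta(C+B^{1+1/\lambda}\log B)$.

#### 1.2.3 Long reports.

**Theorem 3.** *Let $0<\epsilon\le1$, $\ell\ge\log C$ and $1\le\lambda\le\log C$. In the protocol of Section 4.2, each client sends two $\ell$-bit shares and the adversary's view is $(\epsilon,0)$-differentially private. With honest servers, the maximum error over all $2^\ell$ strings is $O((\ell+\lambda\log C)/\epsilon)$ with probability $1-O(1/C)$. The servers exchange $O(\lambda^2C^{1+1/\lambda}\log^3C)$ bits in expectation, and decoding takes polynomial time.*

Under pure privacy, even a trusted curator has maximum error $\Omega(\min\{\ell/\epsilon,C\})$ [14]. Our error is therefore optimal whenever $\lambda$ is constant. It is also optimal for $\lambda=\lfloor\log C\rfloor$ and $\ell\ge\log^2C$, where the cost is $O(C\log^5C)$ bits.

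### 1.3 Our Techniques

#### 1.3.1 Strawman 1: Occasional resets.

With small probability, two servers secretly replace the whole list by a synthetic one. Every histogram then has probability at least about $C^{-B}$ on every dataset. This floor hides the endpoints of the noise distribution, provided those are less likely still. This is the purification idea of Balcer and Vadhan [3]. It needs about $B\log C/\epsilon$ dummies *per bucket*, so its cost is quadratic in $B$.

#### 1.3.2 Strawman 2: Resets in layers.

Open the reports one digit at a time, with a separate reset coin at each node of the prefix tree. The floor at a node must cover everything opened below it. A node with $W$ buckets below it thus needs about $W\log C/\epsilon$ dummies per child. Its layer has only $B/W$ nodes, each with about $B^{1/\lambda}$ children, which gives the exponent $1+1/\lambda$.

A malicious server creates a new difficulty. Changing one report changes two child lists. If dummies carry a reserved value, the server can alter that value by adding an offset. Both differences then survive, and the natural bound on the privacy loss doubles at every layer.

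#### 1.3.3 Final solution: Uniform dummies.

We make the unopened digits of each dummy uniformly random, so offsets do not change their distribution. One flag, opened only in the last layer, keeps the dummies of earlier layers out of the counts. The proof compares each report with a uniformly random record, and this comparison loses only an additive term per layer.

### 1.4 Related Work

| Approach | Setting in which $\delta=0$ | Upload | Error per bucket | Record operations |
|---|---|---|---|---|
| Bucketization [1] | none | $O(\ell)$ | $O(1)$ | $O(C+B\log(1/\delta))$ |
| One-hot shares [11], with noise | malicious server | $\Omega(B)$ | $O(1)$ | $O(CB)$ |
| Sample and pad [22] | trusted shuffler | $O(\ell)$ | $O(\sqrt C)$ | $O(C)$ |
| Sorting circuits under [7] | semi-honest server | $O(\ell)$ | $O(1)$ | $O(C\log C)$ |
| Theorem 1 | malicious server | $O(\ell)$ | $O(1)$ | $O(C)$ |

*Table 1: Full histograms for constant $\epsilon$ and $B\le C^{1-\Omega(1)}$.*

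The two-server protocols for large domains [4, 6, 8, 10] are computationally secure. Actively secure three-party sorting [2] has a nonzero security error. Neither approach gives $\delta=0$ against an unbounded server. Information-theoretic point functions [9] shorten one-hot uploads, but their keys are still superpolynomial in $\ell$.

Kerschbaum, Lee and Wu [19] give an optimal pure mechanism for sparse histograms, together with a sorting-based circuit for it. Lebeda and Wu [21] obtain optimal pure privacy on trees with a trusted curator. General circuits can be evaluated with perfect security against one semi-honest server out of three, but perfect security against a malicious one needs four servers [7].

Closest to our setting is the protocol of Murakami, Sei and Eriguchi [22]. It reaches $\delta=0$ by discarding each report with constant probability, and so incurs sampling error. Ghazi, Kumar and Manurangsi [13] use rare drop-outs for pure private counting in the shuffle model.

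Our shuffle follows the pair-by-pair construction of Laur, Willemson and Zhang [20]. Layering and the modeling of attacks by offsets come from [1]. The reduction behind Theorem 3 combines the mechanism of [22] with amplification by sampling [18], coded identification [5] and hashed counters [12]. The new contributions are the layered resets, their analysis under attack, and the lower bound.

## 2 PRELIMINARIES

### 2.1 Notation

The dataset $D$ is a list of $C$ reports, and $c_x$ is the number equal to $x$. Logarithms are binary unless written $\ln$.

Split a report into digits $x_1,\dots,x_\lambda$ of lengths $\ell_i\in\{\lfloor\ell/\lambda\rfloor,\lceil\ell/\lambda\rceil\}$. A *node of layer $i$* is a prefix $(x_1,\dots,x_{i-1})$. There are $W_i=2^{\ell_i+\dots+\ell_\lambda}$ buckets below it.

A *record* in layer $i$ has the form $(x_i,\dots,x_\lambda;f)$, where $f$ is a flag bit. Its *label* is $x_i$ if $i<\lambda$, and the whole record if $i=\lambda$. The number $A_i$ of possible labels is at most $4B^{1/\lambda}$.

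### 2.2 Secret Sharing

A pair of servers *holds* a list if their two lists add up to it over $\mathbb F_2$. Using common coins, the pair can locally delete positions, append known records, permute, and apply affine maps to records. The third server does not see these coins. We assume that all distributions are sampled exactly.

### 2.3 Differential Privacy

Two datasets are neighbors if they differ in one report. A view is $(\epsilon,0)$-differentially private if the probability of every event changes by a factor of at most $e^\epsilon$ between neighbors. Privacy parameters add under adaptive composition. Changing $k$ reports changes probabilities by a factor of at most $e^{k\epsilon}$.

We write $p\approx_\theta q$ when $p\le e^\theta q$ and $q\le e^\theta p$. This relation is preserved by sums with nonnegative weights.

## 3 SUBROUTINES

### 3.1 Padding with Resets

Set
$$\epsilon_0=\frac{\epsilon}{8\lambda},\qquad \gamma=\frac{\beta}{3B},\qquad L=16+8\ln\frac{CB}{\epsilon\beta},$$
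$$M_i=\left\lceil\frac{5W_iL}{\epsilon_0}\right\rceil,\qquad N=C+\left\lceil\frac{1152\,\lambda^2B^{1+1/\lambda}L}{\epsilon}\right\rceil .$$

For $i<\lambda$, a *dummy with label $y$* has digit $i$ equal to $y$, fresh uniform later digits, and flag $0$. For $i=\lambda$, it is the record $y$.

> **Protocol $\Pi_{\rm Pad}$.** A pair holds a list of $n$ records in layer $i$.
>
> 1. With probability $1-\gamma$, the pair **pads**. Independently for each label $y$, it draws $z_y\in\{0,\dots,2M_i\}$ with probability proportional to $e^{-\epsilon_0|z_y-M_i|}$. It appends $z_y$ dummies with label $y$.
> 2. Otherwise, the pair **resets**. It draws $k$ uniformly from $\{0,\dots,2M_iA_i\}$, and then a uniform histogram on the $A_i$ labels with total $n+k$. It replaces the list by dummies having that histogram.
> 3. In both cases, it applies a uniformly random permutation.

### 3.2 Passing a List Among the Servers

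To *hand over* a list from $(\mathcal S_a,\mathcal S_b)$ to $(\mathcal S_b,\mathcal S_c)$, both current holders add the same fresh uniform mask to their shares. Then $\mathcal S_a$ sends its share to $\mathcal S_c$, and $\mathcal S_b$ tells $\mathcal S_c$ the length. Here and below, a server aborts on a message of the wrong length.

In a *tour*, the pairs $(\mathcal S_1,\mathcal S_2)$, $(\mathcal S_2,\mathcal S_3)$ and $(\mathcal S_3,\mathcal S_1)$ take turns. Each applies a specified operation and hands the list to the next pair. The list ends with $(\mathcal S_1,\mathcal S_2)$.

## 4 REPORT BUCKETIZATION

### 4.1 Private Histogram Protocol

> **Protocol $\Pi_{\rm Hist}$.**
>
> 1. Clients share their reports between $\mathcal S_1$ and $\mathcal S_2$, who append the flag $1$. This is the list at the root.
> 2. For $i=1,\dots,\lambda$, at all nodes of layer $i$ in parallel:
>    - The servers make a tour with $\Pi_{\rm Pad}$.
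>    - $\mathcal S_1$ and $\mathcal S_2$ open the labels to each other.
>    - If $i<\lambda$, they move the rest of each record to the child named by its label.
> 3. The estimate for $x$ is the number of labels $(x_\lambda;1)$ at node $(x_1,\dots,x_{\lambda-1})$, minus $3M_\lambda$.

Every pair of $\ell$-bit shares encodes exactly one report. As in [1], a malicious client can therefore do no more than choose its own report.

### 4.2 Long Reports

Fix a binary linear code $\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^R$ with $R=\Theta(\ell)$ that corrects $\sigma R$ errors in polynomial time, for an absolute constant $\sigma>0$ [17]. For a large constant $K$, put
$$T=K(\ell+\lambda\log C)/\epsilon .$$
If $T>C$, output zero for every string. Otherwise let $s=\lfloor\epsilon C/8\rfloor$ and $r=\lceil\log C\rceil$. Choose powers of two $V\in[s/R,2s/R)$ and $B'\in[KC/T,2KC/T)$.

> **Protocol $\Pi_{\rm Long}$.**
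>
> 1. After the uploads, $\mathcal S_1$ announces independent uniform linear maps. The map $h$ sends reports to *fingerprints* of $\lceil3\log C\rceil$ bits. The maps $g_1,\dots,g_R$ send fingerprints to $\log V$ bits, and $g'_1,\dots,g'_r$ send them to $\log B'$ bits. It also assigns each client an independent uniform row $j\in[R]$.
> 2. The servers locally turn each report $x$ into the record $(j,g_j(h(x)),\mathrm{Enc}(x)_j)$. They make a tour that only shuffles, and keep the first $s$ records.
> 3. They make a second tour. Each pair keeps each record independently with probability $1/2$. For each of the $2RV$ possible records, it independently appends $k\ge0$ copies with probability $2^{-k-1}$. It then shuffles. After the tour, the list is opened.
> 4. For each possible fingerprint $u$, the Reporting Origin forms a word whose $j$th bit is the $b$ for which $(j,g_j(u),b)$ occurs more often, breaking ties arbitrarily. If the word decodes to some $y$ with $h(y)=u$, then $y$ is a *candidate*.
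> 5. For $j=1,\dots,r$, the servers run $\Pi_{\rm Hist}$ on the values $g'_j(h(x))$ of all $C$ reports. They use privacy parameter $\epsilon/(2r)$, $\beta=C^{-2}$, and $\min\{\lambda,\log B'\}$ layers.
> 6. The estimate for a candidate $y$ is the median over $j$ of the estimates for $g'_j(h(y))$. Every other string has estimate zero.

### 4.3 Privacy Analysis

Whichever server is corrupt, one of the three pairs is honest. Between two turns of that pair, the adversary can only rearrange, discard, insert and offset records. The resets of the honest pair give a probability floor that survives all these operations. Appendix A proves the accuracy and cost claims of Theorem 1, Appendix B proves its privacy claim, and Appendix C proves Theorem 3.

## 5 LIMITS OF LAYERED SHUFFLING

A *$\lambda$-layer shuffle protocol* fixes any split of the reports into $\lambda$ nonempty digits. A trusted operator starts with all reports at the root and processes each node once, after its parent.

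At a node of layer $i$, the operator may delete, copy and permute records, and insert dummies of its choice. Digit $i$ of every record is then published, and the record moves to the corresponding child. At the end, the operator publishes its estimates. It may use secret coins, remember the origin of every record, and publish further information. It may not read or change the unopened digits of a client's report. Privacy refers to everything published.

With honest servers, $\Pi_{\rm Hist}$ and the histogram protocols of [1] have this form.

The idea behind Theorem 2 is to overload one child of a node by changing a few reports. Pure privacy requires the old transcripts to remain reasonably likely. They can arise only if the operator deletes many records, and it must then guess the counts in all buckets below that node. Appendix D gives the proof.

## 6 CONCLUSIONS

Secret resets and uniform dummies give Bucketization pure differential privacy against a malicious server. For constant $\epsilon$ and $B\le C^{1-\Omega(1)}$, this has no asymptotic cost. Our constants are large, and we have not implemented the protocol. We leave open whether the factor $\lambda$ in the error can be removed. The lower bound does not apply to general secure computation.

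## A COMPLEXITY AND ACCURACY

**List sizes.** Layer $i$ has $B/W_i$ nodes. A tour lengthens a list by at most $6M_iA_i$, and $M_i\le6W_iL/\epsilon_0$. One layer therefore adds at most $144B^{1+1/\lambda}L/\epsilon_0$ records. It follows that the lists of any layer have total length at most $N$.

Each layer consists of three local operations, three handovers and one opening. This proves Theorem 1(3). The length bound also holds under attack, because every pair has an honest member and lengths are checked at each handover.

**A parameter bound.** We will need
$$e^L\ \ge\ \max\{N+1,\ 1/\gamma,\ 2/\epsilon_0\}.\tag{1}$$
Put $\Gamma=CB/(\epsilon\beta)$. Since $\lambda\le B$, the three terms are at most $1200\Gamma^4L$, $3\Gamma$ and $16\Gamma$. On the other hand, $e^L=e^8\Gamma^4e^{L/2}\ge e^8\Gamma^4L$.

**Accuracy.** There are at most $B$ nodes, so some pair resets with probability at most $3B\gamma=\beta$. Condition on no reset. Each report reaches its own bucket with flag $1$, and all dummies from layers before the last have flag $0$.

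The error in a bucket is thus a sum of three independent variables $z-M_\lambda$, and different buckets use different variables. Each variable is symmetric and satisfies $\Pr[|z-M_\lambda|>a]\le2e^{-\epsilon_0a}$ for $a\ge0$. Integrating gives expected error at most $6/\epsilon_0$. A union bound gives maximum error at most $3\epsilon_0^{-1}\ln(6B/\beta)$ except with probability $\beta$. This proves Theorem 1(2). ∎

## B ANALYSIS OF PRIVACY

### B.1 The View of a Malicious Server

Call the two uncorrupted servers the *honest pair*. At a node $v$, let $X_v$ be the list they hold before their turn and $Y_v$ the list after it. Let $t_v$ be the vector of labels of $Y_v$.

A *copy map* turns a list into one or more lists of fixed lengths. Each output record is either a constant, or the unopened part of the record at a fixed input position plus a constant. No input position is used twice. Compositions of copy maps are copy maps.

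We may assume that the adversary never causes an abort. It knows when a message of its own has the wrong length, so its view in that case can be computed from a run in which it sends zeros of the right length.

**Lemma 4.** *There is a random tape, independent of $D$ and of the honest pair's coins in $\Pi_{\rm Pad}$, such that the following hold once the tape is fixed.*

1. *The adversary's view is a function of $(t_v)_v$.*
2. *$X_{\rm root}$ is obtained from the flagged dataset by a fixed copy map.*
3. *The lists $X_u$ at the children of $v$ are jointly obtained from $Y_v$ by a copy map. The part producing $X_u$ is determined by the label vectors generated before the honest pair's turn at $u$.*

*Proof.* Put on the tape the adversary's coins, the coins of the two pairs containing its server, and its shares of the honest reports. Those shares are uniform and independent of $D$.

When the honest pair hands over $Y_v$, the corrupt server receives a vector $w$ masked with coins it does not know. This vector is uniform and independent of everything before it, so we may read it from the tape too. The honest server that stays then holds $Y_v+w$.

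Follow this honest share until the honest pair holds the list again. It is padded, reset, permuted and masked according to coins on the tape. At one handover it passes privately from one honest server to the other. At the last handover, the corrupt server supplies a vector of its choice as the second share. Each of these steps is a copy map known to the adversary.

Exactly one opening occurs between the honest pair's turns at $v$ and at a child. If the corrupt server takes part, it receives the label part of the honest share, which is a known function of $t_v$. Its reply may be arbitrary. The honest holder then partitions the positions in a way the adversary can compute. If the corrupt server does not take part, the opened labels and the partition are again known functions of $t_v$. In both cases the partition is a copy map. The same description applies to the last opening, which determines the output sent to the Reporting Origin.

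At the root, the same argument starts from $D$ in place of $Y_v$. Reports of malicious clients are constants. ∎

Fix the tape and a tuple $t=(t_v)_v$ of possible label vectors. By Lemma 4, this fixes all copy maps and list lengths. The probability of observing $t$ equals its probability in the experiment that uses these maps regardless of what it observes, because the two experiments agree until a label vector departs from $t$. We may assume that each turn at a node of layer $i$ increases the length by a number in $[0,2M_iA_i]$. Otherwise $t$ has probability zero on every dataset.

Let $Q_v(X)$ be the probability, in this fixed experiment, that all label vectors at and below $v$ agree with $t$ when $X_v=X$. If $\phi_u$ is the part of the copy map feeding the child $u$, then
$$Q_v(X)=\mathbb E\Big[\mathbf 1\{Y\text{ has label vector }t_v\}\prod_{u\text{ child of }v}Q_u(\phi_u(Y))\Big],\qquad Y=\Pi_{\rm Pad}(X).\tag{2}$$
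Write $X[a]$ for the list with the record $a$ in one distinguished position. When $a$ is random, $Q_v(X[a])$ denotes the average over $a$.

### B.2 Moving One Dummy

**Lemma 5.** *Let $v$ be a node of layer $i$, and let $\mathsf d_y$ denote a fresh dummy with label $y$. For every $X$ and all labels $y,y'$,*
$$Q_v(X[\mathsf d_y])\approx_{2\epsilon_0}Q_v(X[\mathsf d_{y'}]).$$

*Proof.* Assume $y\ne y'$. Let $o_w$ be the number of distinct rearrangements of $t_w$. Put $\alpha_v=\prod_w1/o_w$, where $w$ ranges over the nodes at and below $v$.

Every turn ends with a uniform permutation. Induction in (2) therefore shows that agreement with $t$ at and below $v$ has probability at most $\alpha_v$. This holds even conditioned on the list at $v$ just before its permutation.

Let $H_v$ be the probability that the pair resets at $v$ and all these label vectors agree with $t$. It does not depend on the contents of $X$. A reset at a node of layer $j$ chooses among at most $N+1$ lengths, and then among at most $(N+1)^{A_j-1}$ histograms.

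There are at most $W_i$ nodes at and below $v$. Their label sets have total size at most $3W_i$: the last layer contributes $2W_i$, and the others contribute at most $W_i/2+W_i/4+\cdots$. Considering the runs that reset at all these nodes, and using (1), we obtain
$$H_v\ \ge\ \alpha_v\,\gamma^{W_i}(N+1)^{-3W_i}\ \ge\ \alpha_ve^{-4W_iL}.\tag{3}$$

Let $\mu$ be the law of the padding vector $z$, and let $\mathbf e_y$ be the unit vector of the label $y$. Define $G(m)$ as the probability of agreement when $Y$ is a shuffle of the undistinguished records of $X$ together with fresh dummies whose label counts are $m$. The distinguished record is itself a fresh dummy, so
$$Q_v(X[\mathsf d_y])=H_v+(1-\gamma)\sum_z\mu(z)\,G(z+\mathbf e_y).$$

If $z_y<2M_i$ and $z_{y'}>0$, put $z'=z+\mathbf e_y-\mathbf e_{y'}$. This map is injective, $z+\mathbf e_y=z'+\mathbf e_{y'}$, and $\mu(z)\le e^{2\epsilon_0}\mu(z')$.

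The remaining vectors $z$ have total probability at most $2e^{-\epsilon_0M_i}$. By (3) and (1), they contribute at most
$$2e^{-5W_iL}\alpha_v\ \le\ 2e^{-L}H_v\ \le\ \epsilon_0H_v .$$
Hence
$$Q_v(X[\mathsf d_y])\le(1+\epsilon_0)H_v+(1-\gamma)e^{2\epsilon_0}\sum_{z'}\mu(z')G(z'+\mathbf e_{y'})\le e^{2\epsilon_0}Q_v(X[\mathsf d_{y'}]).$$
The reverse inequality follows by symmetry. ∎

### B.3 Changing One Report

Let $\mathsf u_f$ denote a record with uniform digits and flag $f$.

**Lemma 6.** *Let $v$ be a node of layer $i$.*

1. *If $a$ and $a'$ differ only in their flags, then $Q_v(X[a])\approx_{2\epsilon_0}Q_v(X[a'])$.*
2. *For every record $a$ and bit $f$, we have $Q_v(X[a])\approx_{\theta_i}Q_v(X[\mathsf u_f])$, where $\theta_i=(4(\lambda-i)+2)\epsilon_0$.*

*Proof.* We use downward induction on $i$. In layer $\lambda$, every record is a dummy, so both claims follow from Lemma 5. Now let $i<\lambda$.

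For the first claim, fix the coins of the turn at $v$ in (2). The two outputs have the same label vector and differ in at most one flag. Since a copy map uses no position twice, at most one child receives different lists, and these differ in one flag. Apply the induction hypothesis to that child and average over the coins.

For the second claim, let $y$ be the label of $a$. We show that
$$Q_v(X[a])\ \approx_{\theta_{i+1}}\ Q_v(X[\mathsf d_y])\ \approx_{2\epsilon_0}\ Q_v(X[\mathsf u_0])\ \approx_{2\epsilon_0}\ Q_v(X[\mathsf u_f]).$$

For the first relation, again fix the coins at $v$. The label vectors coincide. The distinguished record is either discarded or reaches a fixed position of one child with a fixed offset. On the left it arrives as a fixed record. On the right it arrives as $\mathsf u_{f'}$ for a fixed bit $f'$, because an offset preserves uniform digits. The induction hypothesis applies to that child.

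The second relation is Lemma 5 averaged over a uniform label $y'$. The third is the first claim averaged over the digits. Finally, $\theta_{i+1}+4\epsilon_0=\theta_i$. ∎

*Proof of Theorem 1(1).* By Lemma 4, neighboring datasets give root lists that are equal or have the form $X[a]$ and $X[a']$. By Lemma 6,
$$Q_{\rm root}(X[a])\approx_{\theta_1}Q_{\rm root}(X[\mathsf u_0])\approx_{\theta_1}Q_{\rm root}(X[a']),$$
and $2\theta_1=(8\lambda-4)\epsilon_0\le\epsilon$. This holds for every tape and every $t$, which together determine the view. ∎

## C PROOF OF THEOREM 3

### C.1 Privacy

The proof of Lemma 4 applies to Steps 2 and 3, since deleting known positions is a copy map. Put the announced maps and rows on the tape, and fix it. Changing one report then changes at most one input record in each part of the protocol.

Consider the honest pair's turn in Step 3. Let $P_n$ be the law of the output count of a value that occurs $n$ times in its input. The geometric summand gives $P_n(k-1)\le2P_n(k)$ for all $k$. Therefore
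$$P_{n+1}(k)=\tfrac12P_n(k)+\tfrac12P_n(k-1)\in\big[\tfrac12P_n(k),\tfrac32P_n(k)\big].$$
Counts of different values are independent, and the output order is uniform. Replacing one input record thus changes the probability of any output by a factor of at most $3$.

The copy map between the honest pair's two turns uses a fixed fraction $q\le s/C\le\epsilon/8$ of the positions. The first turn places the changed record uniformly. Let $p$ be the probability of a given final output when that record lands in an unused position. This probability is the same for both datasets.

Swapping the changed record with a uniformly chosen used position produces the conditional distribution in which it is used. The swap replaces one input record of the second turn. So, on either dataset, the unconditional probability lies between $(1-q)p$ and $(1+2q)p$. The ratio is at most $e^{4q}\le e^{\epsilon/2}$.

Step 5 costs a further $r\cdot\epsilon/(2r)=\epsilon/2$. Reusing the input shares is harmless, because Appendix B proves privacy for every fixed tape. Steps 4 and 6 are post-processing.

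### C.2 Accuracy

Except with probability $1/C$, distinct reports have distinct fingerprints. Assume this. Since $T\le C$ and $K$ is large, we have $s\ge\epsilon C/16\ge R$.

**Every $x$ with $c_x\ge T$ is a candidate.** Let $a$ be a large constant, chosen before $K$. In row $j$, call $(j,g_j(h(x)),\mathrm{Enc}(x)_j)$ the *right* value. Call the value with the opposite last bit the *wrong* value.

The number of holders of $x$ kept in Step 2 is hypergeometric with mean at least $K\ell/16$. Chernoff bounds apply to sampling without replacement [15], so it is at least $K\ell/32$ except with probability $e^{-\Omega(K\ell)}$. Each such holder has an independent uniform row and survives Step 3 independently with probability $1/8$.

For large $K$, any fixed set of $\lceil\sigma R/2\rceil$ rows therefore contains at least $aR$ surviving holders, except with probability $e^{-\Omega(K\ell)}$. Take a union bound over the at most $2^R$ sets. Except with probability $C^{-2}$, fewer than $\sigma R/2$ rows contain their right value fewer than $a$ times.

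Next, condition on the surviving client records and their rows, but not on the maps $g_j$ or the dummies. Suppose row $j$ has $s_j$ such records. The wrong value occurs at most $s_j/V+2$ times in expectation, since its expected number of surviving dummies is $1+\frac12+\frac14$.

The events that a wrong value occurs at least $a$ times are independent across rows. By Markov's inequality, their probabilities sum to at most $3R/a$. The probability that at least $\sigma R/2$ of them occur is thus at most
$$\big(6e/(a\sigma)\big)^{\sigma R/2}\le C^{-2}$$
for large $a$, as $R\ge\ell\ge\log C$.

Outside these events, the word for $h(x)$ has fewer than $\sigma R$ errors and decodes to $x$. A union bound covers all such $x$ with failure probability $O(1/C)$.

**The counts are accurate.** Except with probability $r/C^2$, no reset occurs in Step 5. Condition on this, and fix a fingerprint $u$.

In each run, the other fingerprints contribute at most $C/B'\le T/K$ to the bucket of $u$ in expectation. The noise has expected magnitude $O(\lambda r/\epsilon)=O(T/K)$. So each run misestimates the count of $u$ by more than $2T$ with probability $O(1/K)$, independently. For large $K$, the median does so with probability at most $2^r\,O(1/K)^{r/2}\le C^{-5}$. There are at most $2C^3$ fingerprints, so we may assume that all medians are within $2T$.

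Let $y$ be a candidate. If at least $T$ reports have fingerprint $h(y)$, they all equal $y$, because each fingerprint has at most one candidate. The error is then at most $2T$. Otherwise both $c_y$ and the count of $h(y)$ lie in $[0,T)$, and the error is at most $3T$. A string that is not a candidate has count below $T$. The maximum error is therefore at most $3T$.

### C.3 Complexity

Since $T\le C$, both $\ell$ and $1/\epsilon$ are at most $C$. Steps 1–3 use $O(C\log^2C)$ bits in expectation.

We have $B'=O(\epsilon C/(\lambda\log C))$. By Theorem 1, each run in Step 5 has $N=O(\lambda C^{1+1/\lambda}\log C)$ and uses $O(\lambda N\log C)$ bits, including coins. Multiplying by $r$ gives the stated bound. Decoding enumerates $O(C^3)$ fingerprints, so it takes polynomial time. ∎

## D PROOF OF THEOREM 2

Choose a layer $i$ whose digit takes $F\ge B^{1/\lambda}$ values. Let this layer have $P$ nodes, each with $W=B/P\ge2$ buckets below it. Draw a dataset $D$ by assigning $n=C/P$ fixed clients to each node and giving them independent uniform suffixes.

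The expected number of digits published in layer $i$ is at most $N$. So for some node $v$ and value $y$, the digit $y$ is published at $v$ at most $N/(PF)$ times in expectation. Put
$$m=\lceil3N/(PF)\rceil,\qquad k=8m .$$
Since $N\ge C\ge PF$, we have $k\le32N/(PF)$. If $k>n$, then $N\ge FC/32$ and we are done. Assume $k\le n$.

Let $\mathcal G_D$ be the set of transcripts in which $y$ is published at most $m$ times at $v$ and all estimates are within $E$ of the counts of $D$. By Markov's inequality and accuracy, a run on $D$ lies in $\mathcal G_D$ with probability at least $1/3$.

Choose a uniform set $J$ of $k$ clients of $v$. Obtain $D'$ by changing their digit $i$ to $y$. Applying pure privacy for each $D$ and $J$, and then averaging, gives
$$\Pr[\text{a run on }D'\text{ lies in }\mathcal G_D]\ \ge\ \tfrac13e^{-\epsilon k}.\tag{4}$$

We now bound this probability from above. Call a client of $v$ *lost* if no copy of its report is present when digit $i$ is published at $v$. Until that moment, the operator has seen no part of the suffix of any client of $v$. The set of lost clients is therefore independent of $J$ and of these suffixes.

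**At most $n/16$ clients are lost.** Each member of $J$ that is not lost contributes a published $y$. A transcript in $\mathcal G_D$ thus requires $7k/8$ members of $J$ to be lost. This has conditional probability at most
$$2^k\,16^{-7k/8}=2^{-5k/2}\le\tfrac16e^{-\epsilon k},$$
since $k\ge8$ and $\epsilon\le1$.

**A number $n'>n/16$ of clients are lost.** Condition on everything except the original suffixes of the lost clients. The run is then fixed, and these suffixes are still independent and uniform. Accuracy for $D$ requires their count in each of the $W$ buckets to lie in a prescribed set of at most $2E+1$ integers.

Group the buckets into $W/2$ pairs, and let $s_j$ be the number of lost clients in pair $j$. Given all $s_j$, the splits within the pairs are independent with laws $\mathrm{Bin}(s_j,1/2)$. Every atom of this law has probability at most $(s_j+1)^{-1/2}$.

The vector $(s_j)$ is multinomial, and hence negatively associated [16]. In particular, $\mathbb E\prod_j\psi(s_j)\le\prod_j\mathbb E\,\psi(s_j)$ for every nonnegative nonincreasing $\psi$. Since $s_j\sim\mathrm{Bin}(n',2/W)$, we also have
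$$\mathbb E\frac1{s_j+1}\le\frac{W}{2n'}\le\frac{8B}{C}.$$
By Jensen's inequality, the conditional probability of accuracy is at most
$$\Big((2E+1)\sqrt{8B/C}\Big)^{W/2}=\rho^{-W/4}.$$

Combining the two cases with (4) gives $e^{-\epsilon k}\le6\rho^{-W/4}\le\rho^{-W/8}$, because $\rho\ge6^4$ and $W\ge2$. Hence $k\ge W\ln\rho/(8\epsilon)$, and
$$N\ \ge\ \frac{PFk}{32}\ \ge\ \frac{B^{1+1/\lambda}\ln\rho}{256\,\epsilon}.\qquad∎$$
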